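# Integral curves from noisy diffusion tensors with rough eigenvalues: sharp rates when only the leading direction is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract** Carmichael and Sakhanenko estimate a fiber from diffusion tensor data at the rate $n^{-2/(d+3)}$, assuming a twice differentiable tensor field with simple eigenvalues. We study how far these assumptions can be weakened. The design is uniform, the tensors are bounded, and the leading direction stays in a cone and has Hölder smoothness $s>d/2$. The eigenvalues and the other eigenvectors are merely measurable. Suppose that the reciprocal of the eigenvalue gap is bounded in $L^p$ along every fiber. We show that the minimax rate is the usual $n^{-s/(2s+d-1)}$ if and only if $p>2s/(s+d-1)$. We find the exact rate for all other $p$, including a power of $\log n$ at the critical exponent. One estimator, which knows nothing about the gap, attains all these rates. The lower bounds hold for Gaussian noise, even if the eigenvalues are known. Examples show that kernel smoothing of the tensors can lose half of the rate exponent, and that some restriction relating $s$ to $d$ is necessary for our general upper bound.

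## 1 Introduction

Suppose that an unknown field $M(x)$ of symmetric nonnegative definite $d\times d$ matrices, $d\ge2$, is observed with noise at random locations,

$$\tilde M_j=M(X_j)+\Gamma_j,\qquad j=1,\dots,n. \tag{1}$$

We wish to recover the integral curve of its leading eigenvector that starts at a given point. In diffusion tensor imaging (DTI) the $\tilde M_j$ are least squares tensors computed from the component images, and the curve models an axon fiber. We ask what must be assumed about $M$, apart from smoothness of the direction being followed, for the curve to be estimable at the usual rate.

Koltchinskii et al. (2007) obtained the rate $n^{-2/(d+3)}$ for a twice differentiable vector field observed with additive noise, and Sakhanenko (2010, 2011) proved it optimal. Carmichael and Sakhanenko (2016) obtained the same rate and a Gaussian limit in model (1). They smooth the tensors, extract the leading eigenvector, and integrate it. Lower bounds for high order tensor models are given by Banerjee et al. (2023). Recent work treats manifolds and active designs (Chang et al. 2026) and joint inference for several curves (Oh and Sakhanenko 2026).

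This theory has two limitations for DTI. First, the whole regression function must be smooth, although the curve depends on one eigenvector only. Eigenvalues can change abruptly, for example at the edge of a bundle. Second, the gap between the two largest eigenvalues must stay away from zero. The limiting covariance of Carmichael and Sakhanenko involves the integral of the inverse squared gap along the curve. Methods that regularize directions separately from eigenvalues exist (Coulon et al. 2004; Wong et al. 2016), but we know of no minimax theory for fibers that removes either limitation.

This paper removes both, for a direction field of smoothness $s>d/2$ that stays in a cone. We attach to each field a number $\rho_n$, computed from local means of the gap near the fiber, and construct one estimator whose error is of order $\rho_n$ whenever $\rho_n$ is small. We then prove matching lower bounds under Gaussian noise. Take the imaging case $s=2$, $d=3$, and let the reciprocal gap be bounded in $L^p$ along every fiber. The minimax rate is then

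$$n^{-1/3}\ \ (p>1),\qquad n^{-1/3}(\log n)^{2/3}\ \ (p=1),\qquad n^{-3/(7+2/p)}\ \ (p<1).$$

The critical exponent is thus $1$, although the covariance formula suggests $2$.

Several ideas come from elsewhere. A small gap acts much like a small design density in regression, studied by Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). Here, however, the weight is an unobserved and possibly ill-conditioned matrix, and errors at many scales accumulate along the curve. Our local fit uses a spline-type penalty (Wahba 1990). The two-point bounds follow Le Cam's method (Tsybakov 2009), used field by field in the spirit of Donoho and Liu (1991) and Cai and Low (2015).

Section 2 fixes notation, Sect. 3 describes the estimator, and Sect. 4 lists the conditions and defines $\rho_n$. The main results are in Sect. 5. Section 6 compares the estimator with tensor smoothing, Sect. 7 gives two examples that limit further improvement, and Sect. 8 concludes. All proofs are in the Appendix.

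## 2 Notation and framework

Put $m=d-1$ and write $x=(t,z)\in[0,2]\times\mathbb R^m$. Fields are defined on this strip and observed in $G=[0,2]\times[-4,4]^m$. We write $u^*$ for the transpose, $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Throughout, $s>1$.

Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $M(x)$, and put

$$\gamma=\lambda_1-\lambda_2,\qquad \Lambda=\lambda_1I-M.$$

We describe the leading direction by its slope $f(x)\in\mathbb R^m$, so that $\Lambda(x)(1,f(x))=0$. Parametrized by its first coordinate, the fiber solves

$$y'(t)=f(t,y(t)),\qquad y(0)=0. \tag{2}$$

The loss is $\|\hat y-y\|_\infty=\sup_{0\le t\le1}|\hat y(t)-y(t)|$. The projector onto the direction with slope $z$ is

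$$V(z)=\frac{(1,z)(1,z)^*}{1+|z|^2}.$$

Let $U=[0,1]\times[-1,1]^m$. The *box of size $h$ at $x$* is $x+hU$. A *dyadic size* is a number $2^{-j}$, and a *level* is a number $2^{-js}$, where $j=0,1,\dots$. For $r>0$ define the threshold

$$\theta_r(h)=(nrh^{s+m})^{-1/2}. \tag{3}$$

It is the gap that a box of size $h$ needs when the target accuracy is $r$.

## 3 Three-step estimation procedure

Let $s>d/2$ and fix $k\in(d/2,s)$. Let $H$ be the Sobolev space $H^k(U)$ of vector or matrix valued functions, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\Pi$ be the orthogonal projection in $H$ onto polynomials of degree less than $s$.

Split the data into two halves. From each keep a Poisson number of observations with mean $n/4$, and return $\hat y=0$ if a half is too small. Outside an event of probability at most $Ce^{-cn}$, this gives two independent marked Poisson samples on $G$ with intensity $\nu=n/(4|G|)$.

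For a level $r$, a box $Q=x+hU$ and either sample, define

$$\hat L(\phi)=\|\phi-\Pi\phi\|^2-\frac1{\nu h^d\theta_r(h)}\sum_{X_j\in Q}\operatorname{tr}\Big[\tilde M_j\,V\Big(\phi\Big(\frac{X_j-x}h\Big)\Big)\Big],\qquad\|\phi\|\le R. \tag{4}$$

The minimum is attained because $H$ embeds compactly in $C(U)$. Call the box *accepted* if $\{\phi:\hat L(\phi)\le\min\hat L+\eta\}$ has diameter at most $1$ in $H$. The constants $R$ and $\eta$ are fixed in Sect. 5.

The *run at level $r$* starts from $t_0=0$, $\hat y(0)=0$. It repeats the following steps while $t_i<1$.

**Step (i):** *Choice of the box.* Consider the boxes at $(t_i,\hat y(t_i))$ with dyadic sizes $r^{1/s}\le h\le(2r)^{1/(s+1)}$. Let $h_i$ be the smallest size accepted on the first sample. Abandon the run if there is none, or if $\sum_{l\le i}h_l^{s+1}>4r$.

**Step (ii):** *Estimation of the direction.* In the chosen box, let $\hat\phi$ be a measurably chosen minimizer of (4) for the second sample. Put $P=\Pi\hat\phi$.

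**Step (iii):** *Tracing.* Fix a smooth compactly supported map $\chi:\mathbb R^m\to\mathbb R^m$ with $|\chi|\le2$ that is the identity on the unit ball. Solve $\zeta_P'(\tau)=\chi(P(\tau,\zeta_P(\tau)))$, $\zeta_P(0)=0$, and set

$$\hat y(t_i+h_i\tau)=\hat y(t_i)+h_i\zeta_P(\tau),\quad0\le\tau\le1,\qquad t_{i+1}=t_i+h_i.$$

All these boxes lie in $G$. The estimator $\hat y_n$ is the curve from the smallest level $r\ge1/n$ whose run is not abandoned. It is $0$ if all runs are abandoned.

## 4 Foundations for main results

We use the following conditions.

**(B1)** $M$ is Borel measurable, with eigenvalues in $[0,L]$.

**(B2)** $\Lambda(x)(1,f(x))=0$ for all $x$, where $|f|\le1$ and $\|f\|_{C^s}\le L$.

**(B3)** The pairs $(X_j,\Gamma_j)$ are i.i.d., $X_j$ is uniform on $G$, $\Gamma_j$ is symmetric, $\mathbb E(\Gamma_j|X_j)=0$ and $\mathbb E(|\Gamma_j|^2|X_j)\le L$.

**(B4)** Given $X_j$, the upper triangular part of $\Gamma_j$ is Gaussian. Its covariance does not depend on $M$ and is at least $\sigma_0^2I$, where $\sigma_0>0$.

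Let $\mathcal F$ be the set of pairs $(M,f)$ satisfying (B1) and (B2). The parameter is a pair because $M$ need not determine $f$ where the gap vanishes. Condition (B1) allows the eigenvalues and the minor eigenvectors to be discontinuous everywhere. The model of Carmichael and Sakhanenko (2016) with bounded noise covariance reduces to (B3) by their formula (7). Condition (B4) is used only in lower bounds.

Constants $c,C$ depend on $s,d,L$ and on the fixed parameters of the statement at hand. They never depend on $n$, or on the parameters $g$, $\pi$ and $D$ below.

Fix an integer $q$ such that every $\mathbb R^m$-valued polynomial $P$ of degree less than $s$ satisfies $|P|\ge\frac12\max_U|P|$ on some cube of side $1/q$ in $U$. Such a $q$ exists because $\max_U|\nabla P|\le C\max_U|P|$. All cubes have sides parallel to the axes.

For a dyadic interval $I=[t_I,t_I+|I|)\subset[0,1)$, put

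$$Q_I=[t_I,t_I+2|I|]\times\big(y(t_I)+[-3|I|,3|I|]^m\big).$$

Let $\gamma_-(I)$ be the infimum of the mean of $\gamma$ over cubes of side $|I|/q$ in $Q_I$. A level $r$ is *feasible* if $[0,1)$ has a partition into dyadic intervals with

$$|I|^s\ge r,\qquad\gamma_-(I)\ge\theta_r(|I|),\qquad\sum_I|I|^{s+1}\le2r. \tag{5}$$

Let $\rho_n=\rho_n(M,f)$ be the smallest feasible level, and let $\rho_n=1$ if there is none. Some interval in (5) has $|I|^s\le2r$, and $\gamma\le L$. Hence $\rho_n$ is well defined and

$$\rho_n\ge cn^{-s/(2s+m)}. \tag{6}$$

The lower bounds perturb $f$ along a unit vector field $e(x)\in\mathbb R^m$ with finite $C^s$ norm. Put

$$\gamma_e(x)=|\Lambda(x)(0,e(x))|,\qquad\gamma_+(I)^2=\frac1{|Q_I|}\int_{Q_I}\gamma_e^2.$$

We have $\gamma_e\le\gamma$ if $d=2$, or if $\lambda_2=\lambda_d$, or if $(0,e)$ lies in the span of the two leading eigenvectors.

## 5 Main results

We begin with three lemmas on a fixed box $Q=x+hU\subset G$, $h\le1$, and a fixed level $r$. They assume $s>d/2$ and (B1)–(B3). Put $f_Q(u)=f(x+hu)$, and define $M_Q$ and $\Lambda_Q$ likewise. By Taylor's formula and the embedding $C^s\subset H^k$, we can fix $R$ so that

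$$\|f_Q\|\le R-1,\qquad\|f_Q-\Pi f_Q\|\le Ch^s. \tag{7}$$

The noise in (4) is the linear functional on matrix valued $F\in H$ given by

$$\xi(F)=\frac1{\theta_r(h)}\Big\{\frac1{\nu h^d}\sum_{X_j\in Q}\operatorname{tr}\Big[\tilde M_jF\Big(\frac{X_j-x}h\Big)\Big]-\int_U\operatorname{tr}[M_QF]\Big\}.$$

The curvature of (4) is described by the nonnegative bilinear forms

$$a(\delta,\psi)=\frac{(0,\delta)^*\Lambda_Q(0,\psi)}{\theta_r(h)},\qquad\mathcal E(\delta,\psi)=\int_U\frac{a(\delta,\psi)}{1+|f_Q|^2}+\langle\delta-\Pi\delta,\psi\rangle.$$

Write $\mathcal E(\delta)=\mathcal E(\delta,\delta)$ and $\kappa=\inf_{\|\delta\|=1}\mathcal E(\delta)$.

**Lemma 1** *For either Poisson sample, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le Crh^{s-1}$.*

**Lemma 2** *There is a constant $\kappa_1>0$ such that $\kappa\ge\kappa_1$ whenever the mean of $\gamma$ over every cube of side $h/q$ in $Q$ is at least $\theta_r(h)$.*

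**Lemma 3** *There are constants $\eta,\varepsilon_0,\kappa_0>0$ such that the following holds, with $\varepsilon=\|\xi\|+h^s$.*

*(a) If $\varepsilon\le\varepsilon_0$, the box is accepted when $\kappa\ge\kappa_1$ and is not accepted when $\kappa<\kappa_0$.*

*(b) If $\kappa\ge\kappa_0$, there is a nonrandom linear operator $T$ with $\|T\|\le C$ such that every minimizer of (4) satisfies*

$$\|\hat\phi-f_Q\|\le C\varepsilon,\qquad\|\hat\phi-f_Q-T\xi\|\le C(\|\xi\|^2+h^s).$$

These constants do not involve an upper bound on $a$. This matters when $\lambda_1-\lambda_2$ is much smaller than $\lambda_1-\lambda_d$. It is the reason for minimizing (4) over a set that contains the true slope, rather than over polynomials.

**Theorem 1** *Let $s>d/2$ and suppose (B1)–(B3) hold. The estimator $\hat y_n$ is tuned by $s,d,L$ only, and for all $n$ and all $A>0$,*

$$P\big(\|\hat y_n-y\|_\infty>A\rho_n\big)\le C\big(A^{-1}+\rho_n^{1-1/s}\big).$$

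*Sketch of proof* A step of size $h$ has bias of order $h^{s+1}+rh^s$ and variance of order $rh^{s+1}$. Different steps use different observations. The budget in Step (i) therefore keeps the error of a run at order $r$. If $r$ is feasible, the budget suffices with high probability.

### 5.1 A lower bound at a given field

**Theorem 2** *Suppose (B1)–(B4) hold with $|f|\le1/2$ and $\|f\|_{C^s}\le L/2$. Suppose that for some unit field $e\in C^s$ and some $D\ge1$,*

$$\gamma_+(I)\le D\gamma_-(I)\quad\text{for all dyadic }I. \tag{8}$$

*Then for every $n$ there is $(\bar M,\bar f)\in\mathcal F$, with the same eigenvalues as $M$ at every point, with the following property. Every estimator has loss at least $c\rho_n(M,f)/D$, with probability at least $1/4$, under one of the two fields. The constant $c$ depends only on $s,d,L,\sigma_0$ and $\|e\|_{C^s}$.*

Condition (8) requires no continuity of the gap. Suppose, for example, that $\gamma_e\le C\gamma$ and that $\gamma$ lies between two positive multiples of $|P|^\alpha$, for a polynomial $P$ and some $\alpha>0$. Then (8) follows from the equivalence of quasi-norms on polynomials of a given degree.

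### 5.2 The critical integrability of the gap

For $0<p<\infty$ and $g>0$, let $\mathcal F_p(g)$ consist of the pairs in $\mathcal F$ such that

$$\frac12\int_0^2\gamma(t,z(t))^{-p}\,dt\le g^{-p}\quad\text{for every solution of }z'=f(t,z).$$

Let $\mathcal F_\infty(g)$ consist of the pairs with $\gamma\ge g$. Put

$$p_*=\frac{2s}{s+d-1},\qquad r_p(N)=\begin{cases}N^{-\frac s{2s+d-1}},&p>p_*,\\[1mm] N^{-\frac s{2s+d-1}}(\log N)^{\frac{s+d-1}{2s+d-1}},&p=p_*,\\[1mm] N^{-\frac{s+1}{2s+d+2/p}},&p<p_*.\end{cases}$$

**Theorem 3** *Let $s>d/2$, $0<p\le\infty$, and suppose (B3) holds. There are constants $g_0,N_0>0$ such that for $0<g\le g_0$, $N=ng^2\ge N_0$ and $A>0$,*

$$\sup_{\mathcal F_p(g)}P\big(\|\hat y_n-y\|_\infty>A\,r_p(N)\big)\le C\big(A^{-1}+r_p(N)^{1-1/s}\big).$$

*If (B4) also holds, then*

$$\inf_{\hat y}\sup_{\mathcal F_p(g)}P\big(\|\hat y-y\|_\infty\ge c\,r_p(N)\big)\ge\tfrac14,$$

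*even when the estimators $\hat y$ are given the eigenvalues at every point.*

Thus $r_p(ng^2)$ is the minimax rate, and adaptation to $p$ and $g$ costs nothing. The same rates occur for a fixed fiber that passes through a zero of the gap.

**Corollary 1** *Let $s>d/2$, $\alpha>0$, $t_*\in(0,1)$ and $x_*=(t_*,y(t_*))$. Suppose (B1)–(B3) hold and $\gamma(t,z)\ge c|t-t_*|^\alpha$. Then $\|\hat y_n-y\|_\infty=O_P(r_{1/\alpha}(n))$.*

*Suppose also that (B4) holds, $|f|\le1/2$, $\|f\|_{C^s}\le L/2$, and $\gamma_e(x)\le C|x-x_*|^\alpha$ for a unit field $e\in C^s$. Then for large $n$ the conclusion of Theorem 2 holds with the bound $c\,r_{1/\alpha}(n)$.*

## 6 Theoretical comparison with the Carmichael and Sakhanenko (2016) estimator

Their estimator follows the leading eigenvector of

$$\hat M_n(x)=\frac1{nh_n^d}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big)\tilde M_j,\qquad nh_n^{d+3}\to\beta>0.$$

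For a gap of order $|t-t_*|^\alpha$, the integral of $\gamma^{-2}$ diverges once $\alpha\ge1/2$. By Corollary 1, for $s=2$ and $d=3$ the rate $n^{-1/3}$ remains attainable for all $\alpha<1$.

Even with a large gap, one jump in an eigenvalue slows their estimator down.

**Proposition 1** *Let $d=s=2$ and suppose (B3) holds. Let $f$ satisfy the bounds in (B2), with $f(t,z)=bz$ for $|z|\le1$ and some $b>0$. Let*

$$M=\tfrac L3\big[I+(1+\mathbf 1\{z>0\})V(f)\big].$$

*Let $K$ be a compactly supported $C^2$ probability density with mean zero. Then, with probability tending to one, no integral curve of the leading eigenvector of $\hat M_n$ runs from $t=1/4$ to $t=3/4$ within distance $ch_n$ of the fiber $y\equiv0$.*

The error is thus at least of order $n^{-1/5}$. For the same field, Theorem 3 gives $n^{-2/5}$.

## 7 Two examples

### 7.1 Sparse anisotropic tissue

Fisher information involves the mean of $\gamma^2$, whereas $\rho_n$ uses the mean of $\gamma$. The next result shows that the root mean square cannot replace the mean in Theorem 1.

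Let $\mathcal S_n(\pi)$ consist of the pairs in $\mathcal F$ with $\gamma=\frac L2\mathbf 1_S$. Here $S$ is any set that occupies at least a fraction $\pi$ of every cube in $G$ of side at least $1/n$.

**Proposition 2** *Let $s>d/2$, $0<\pi\le1/4$, and suppose (B3) and (B4) hold. If $n\pi^2$ exceeds a constant, both inequalities of Theorem 3 hold over $\mathcal S_n(\pi)$ with the rate $(n\pi^2)^{-s/(2s+d-1)}$. Here the estimators are not given the eigenvalues.*

On average at least $n\pi$ observations fall in $S$, but they are worth only $n\pi^2$ when $S$ is unknown.

### 7.2 Rough minor eigenvectors in high dimension

At low smoothness, oscillation of a minor eigenvector can hide the leading direction altogether.

**Proposition 3** *Let $1<s<d/4$. There are $c>0$ and $\delta_n\to0$ with the following property for large $n$. For every estimator there are a pair in $\mathcal F$ with $\rho_n\le\delta_n$, and a noise law obeying (B3), for which $P(\|\hat y-y\|_\infty\ge c)\ge1/4$.*

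Hence no estimator satisfies the bound of Theorem 1 in this range. The proof uses random signs on small cells, as in the lower bounds of Robins et al. (2009).

## 8 Discussion and conclusion

When the leading direction has smoothness $s>d/2$, the optimal rate for a fiber needs no regularity of the rest of a bounded tensor field. A lower bound on the gap can be replaced by a bound on its reciprocal in $L^p$ along the fibers exactly when $p>p_*$. This covers the twice differentiable case in dimensions two and three.

The results have limitations. Condition (B2) excludes points where the direction itself is discontinuous, and we treat a segment of a fiber that is a graph over one coordinate. We do not know whether Theorem 1 holds for $d/4\le s\le d/2$. The criterion (4) is not convex, and we make no claim about its computation. Finally, we prove rates but no limit law, so confidence ellipsoids under (B1) and (B2) remain to be constructed.

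## Appendix: Proofs

We use the following facts about $H=H^k(U)$, $k>d/2$; see Runst and Sickel (1996). It embeds compactly in $C(U)$, multiplication in it is continuous, and composition with a smooth function maps bounded sets to bounded sets. Consequently $\phi\mapsto V(\phi)$ is smooth on $H$, and its first two derivatives are bounded on bounded sets.

### Proof of Lemma 1

The functional $\xi$ is $(\nu h^d\theta_r(h))^{-1}$ times a compensated Poisson sum in the dual of $H$. Point evaluations are uniformly bounded on $H$, so the $j$th term has norm at most $C|\tilde M_j|$. Hence $\mathbb E\xi=0$ and

$$\mathbb E\|\xi\|^2\le\frac{C\nu h^d}{(\nu h^d\theta_r(h))^2}\le Crh^{s-1}.\qquad\square$$

### Proof of Lemma 2

The squared distance from $(0,\delta)$ to the line spanned by $(1,f)$ is at least $|\delta|^2/(1+|f|^2)$. Therefore

$$\frac{a(\delta,\delta)}{1+|f_Q|^2}\ge\frac{\gamma(x+hu)\,|\delta|^2}{4\theta_r(h)}.$$

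Put $P=\Pi\delta$, and take a closed cube $U'\subset U$ of side $1/q$ on which $|P|\ge\frac12\max_U|P|$. The hypothesis gives

$$\mathcal E(\delta)\ge\tfrac14q^{-d}\min_{U'}|\delta|^2+\|\delta-P\|^2.$$

Thus $\max_U|P|\le2\min_{U'}|\delta|+C\|\delta-P\|\le C\mathcal E(\delta)^{1/2}$. Norms on these polynomials are equivalent, so $\|\delta\|^2\le C\mathcal E(\delta)$. $\square$

### Proof of Lemma 3

Write $\phi=f_Q+\delta$ with $\|\phi\|\le R$, so that $\|\delta\|\le2R$. Since $\operatorname{tr}V=1$ and $\Lambda_Q(1,f_Q)=0$, we have the exact identity

$$\hat L(\phi)-\hat L(f_Q)=\int_U\frac{a(\delta,\delta)}{1+|\phi|^2}+\|\delta-\Pi\delta\|^2+2\langle f_Q-\Pi f_Q,\delta\rangle-\xi\big(V(\phi)-V(f_Q)\big). \tag{9}$$

By (7) and the boundedness of $\phi$,

$$c_1\mathcal E(\delta)-C_1\varepsilon\|\delta\|\le\hat L(\phi)-\hat L(f_Q)\le C_1\mathcal E(\delta)+C_1\varepsilon\|\delta\|. \tag{10}$$

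Set $\eta=c_1\kappa_1/8$, $\kappa_0=\eta/(2C_1)$ and $\varepsilon_0=\eta/(2C_1(2R+1))$.

(a) Let $\kappa\ge\kappa_1$. If $\hat L(\phi)\le\min\hat L+\eta$, then (10) gives $c_1\kappa_1\|\delta\|^2\le2\eta$. So $\|\delta\|\le1/2$, and the box is accepted.

Let $\kappa<\kappa_0$, and take a unit $\delta$ with $\mathcal E(\delta)<\kappa_0$. By (10), $\min\hat L\ge\hat L(f_Q)-2RC_1\varepsilon$, and so

$$\hat L(f_Q\pm\delta)\le\min\hat L+\eta/2+(2R+1)C_1\varepsilon\le\min\hat L+\eta.$$

These two points lie in the ball of radius $R$ and are at distance $2$. The box is not accepted.

(b) Let $\delta=\hat\phi-f_Q$. By (10), $c_1\mathcal E(\delta)\le C_1\varepsilon\|\delta\|$. Since $\kappa\ge\kappa_0$,

$$\|\delta\|\le C_2\varepsilon,\qquad\mathcal E(\delta)\le C\varepsilon^2. \tag{11}$$

By the Lax–Milgram theorem, define $T\xi$ through $2\mathcal E(T\xi,\psi)=\xi(V'(f_Q)\psi)$ for all $\psi\in H$. Then $\|T\|\le C/\kappa_0$.

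If $C_2\varepsilon\ge1$, then $\|\delta-T\xi\|\le C\varepsilon\le C\varepsilon^2$, which suffices. Otherwise $\hat\phi$ is an interior minimizer. Differentiating (9) in a direction $\psi$ gives

$$\begin{aligned}\mathcal E(\delta-T\xi,\psi)={}&\int_Ua(\delta,\psi)\Big(\frac1{1+|f_Q|^2}-\frac1{1+|\hat\phi|^2}\Big)+\int_U\frac{a(\delta,\delta)\,\hat\phi^*\psi}{(1+|\hat\phi|^2)^2}\\&-\langle f_Q-\Pi f_Q,\psi\rangle+\tfrac12\xi\big((V'(\hat\phi)-V'(f_Q))\psi\big).\end{aligned}$$

By the Cauchy–Schwarz inequality for $a$, the first term is at most $C\|\delta\|\mathcal E(\delta)^{1/2}\mathcal E(\psi)^{1/2}$ in absolute value. The others are at most $C(\mathcal E(\delta)+h^s+\|\xi\|\|\delta\|)\|\psi\|$. By (11) and $\kappa\ge\kappa_0$, the total is at most $C(\varepsilon^2+h^s)\mathcal E(\psi)^{1/2}$. Take $\psi=\delta-T\xi$ and use $\kappa\ge\kappa_0$ once more. $\square$

### Proof of Theorem 1

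By enlarging $C$, we may assume that $\rho_n$ is smaller than any given constant. Then $\rho_n$ is feasible, and $\rho_n\ge1/n$ by (6). Also $h^s\le\varepsilon_0/2$ for every candidate size at a level $r\le\rho_n$. By (6), the Poisson approximation costs at most $C\rho_n^{1-1/s}$ in probability. Fix a level $r\in[1/n,\rho_n]$.

**Step 1:** *The tests.* Each $t_i$ lies in a finite grid. Since $h_i$ is the smallest accepted size, the point $(t_i,\hat y(t_i))$ is determined by the observations with first coordinate at most $t_i$. Given these observations, the rest of each sample is an independent Poisson sample.

Let $\Omega_r$ be the event that, at every step reached, all candidate boxes have first-sample noise $\|\xi\|\le\varepsilon_0/2$. There are at most $r^{-1/s}$ steps. By Lemma 1,

$$P(\Omega_r^c)\le Cr^{-1/s}\sum_{h\text{ dyadic}}rh^{s-1}\le Cr^{1-1/s}. \tag{12}$$

On $\Omega_r$ every chosen box has $\kappa\ge\kappa_0$, by Lemma 3(a).

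**Step 2:** *One tracing step.* Let $y_i$ solve $y_i'=f(t,y_i)$ with $y_i(t_i)=\hat y(t_i)$. It stays in the chosen box $Q$ until time $t_{i+1}$, since $|f|\le1$. After rescaling to $U$ it solves $\zeta'=\chi(f_Q(\tau,\zeta))$. By (7) and Gronwall's inequality it differs from $\zeta_{\Pi f_Q}$ by at most $Ch_i^s$.

The map $P\mapsto\zeta_P$ has two bounded derivatives on bounded sets. Let $\xi_i$ be the second-sample noise in $Q$. If $\kappa\ge\kappa_0$, Lemma 3(b) gives, uniformly in $\tau\in[0,1]$,

$$(\hat y-y_i)(t_i+h_i\tau)=h_iT_i(\tau)\xi_i+O\big(h_i\|\xi_i\|^2+h_i^{s+1}\big). \tag{13}$$

Here $T_i(\tau)$ is linear, is determined by the box, and has norm at most $C$. Put $T_i=0$ if $\kappa<\kappa_0$.

**Step 3:** *Accumulation.* Let $\Delta_i=\hat y(t_i)-y(t_i)$. During step $i$ we have $|y_i(t)-y(t)-\Delta_i|\le Ch_i|\Delta_i|$. Hence

$$|\Delta_i|\le\Big|\sum_{l<i}(\hat y-y_l)(t_{l+1})\Big|+C\sum_{l<i}h_l|\Delta_l|.$$

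The executed steps satisfy $\sum h_i\le2$ and $\sum h_i^{s+1}\le4r$. By (13) and the discrete Gronwall inequality, on $\Omega_r$ the error on the part of the curve that has been traced is at most

$$Z_r=C\Big[\max_i\Big|\sum_{l\le i}h_lT_l(1)\xi_l\Big|+\Big(\sum_ih_i^2\|\xi_i\|^2\Big)^{1/2}+\sum_ih_i\|\xi_i\|^2+r\Big].$$

Condition on the whole first sample and on the second sample up to $t_i$. This determines the box of step $i$ and whether the step is executed. By Lemma 1, $\xi_i$ then has mean zero and second moment at most $Crh_i^{s-1}$. So the first sum in $Z_r$ is a martingale, and

$$\mathbb E\sum_ih_i^2\|\xi_i\|^2\le Cr\,\mathbb E\sum_ih_i^{s+1}\le Cr^2,\qquad\mathbb E\sum_ih_i\|\xi_i\|^2\le Cr\,\mathbb E\sum_ih_i^s\le Cr.$$

Doob's inequality gives $\mathbb EZ_r\le Cr$.

**Step 4:** *The run at level $r=\rho_n$ is not abandoned.* Work on $\Omega_r\cap\{Z_r\le r^{1/s}\}$, whose complement has probability at most $Cr^{1-1/s}$. Take a partition as in (5).

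Suppose the run has reached $t_i\in I$. Then $|\hat y(t_i)-y(t_I)|\le2|I|$, so the box of size $|I|$ at $(t_i,\hat y(t_i))$ lies in $Q_I$. This size is a candidate by (5). By Lemmas 2 and 3(a) the box is accepted, so $h_i\le|I|$.

The steps that start in $I$ therefore have total length at most $2|I|$. This gives $\sum_{l\le i}h_l^{s+1}\le2\sum_I|I|^{s+1}\le4r$, and the run continues.

**Step 5:** *The selected level.* Sum (12) over the levels $r\le\rho_n$. Outside an event of probability $C\rho_n^{1-1/s}$, the selected level is at most $\rho_n$ and $\|\hat y_n-y\|_\infty\le\sum_{r\le\rho_n}Z_r$. This sum has expectation at most $C\rho_n$. Markov's inequality completes the proof. $\square$

### Proof of Theorem 2

Given a level $r$, call a dyadic interval *weak* if $|I|^s\ge r$ and $\gamma_-(I)<\theta_r(|I|)$.

**Lemma 4** *If $r$ is not feasible, the maximal weak intervals satisfy $\sum|I|^{s+1}\ge2^{-s-1}r$.*

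*Proof* Suppose the sum is smaller. Then $[0,1)$ is not weak. Take the maximal elements among the parents of the maximal weak intervals, and complete them to a partition by dyadic intervals of length $r^{1/s}$. No member of this partition is weak, and its sum in (5) is at most $r+r$. So $r$ is feasible. $\square$

**Lemma 5** *Assume the conditions of Theorem 2 other than (8). Let $0<r\le1$ and $D\ge1$. Let $\mathcal W$ be a family of disjoint dyadic intervals with*

$$|I|^s\ge r,\qquad\gamma_+(I)\le D\theta_r(|I|),\qquad W:=\sum_{I\in\mathcal W}|I|^{s+1}\ge2^{-s-1}r. \tag{14}$$

*Then the conclusion of Theorem 2 holds with the bound $cr/D$. Moreover, $\int_0^2\sup_z|\bar f-f|\,dt\le r$.*

*Proof* Let $\Phi'=\partial_zf(t,y(t))\Phi$ with $\Phi(0)$ the identity. Put $x_I=(t_I,y(t_I))$ and $w_I=\Phi(t_I)^{-1}e(x_I)$. Since $|w_I|\ge c$, some coordinate $i$ satisfies $\sum|I|^{s+1}|w_{I,i}|\ge2c_2W$. Let $\sigma_I$ be the sign of $w_{I,i}$.

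We choose small constants $\tau_0$ and then $c_0$. Take a smooth probability density $\psi_0$ supported in $(0,\tau_0)$. Take a smooth $\psi_1:\mathbb R^m\to[0,1]$ that equals $1$ on $[-2,2]^m$ and is supported in $(-3,3)^m$. With $\psi(\tau,z)=\psi_0(\tau)\psi_1(z)$ and $\mu=c_0r/(DW)$, set

$$\bar f=f+b,\qquad b(x)=\mu\,e(x)\sum_{I\in\mathcal W}\sigma_I|I|^s\psi\Big(\frac{x-x_I}{|I|}\Big).$$

The bumps have disjoint supports, so $\|b\|_{C^s}\le C\mu\le Cc_0$. Thus $\bar f$ obeys the bounds in (B2). Also $\int\sup_z|b|\,dt\le\mu W\le r$.

*Separation.* Let $\bar y$ be the fiber of $\bar f$, and put $\Delta=\bar y-y$. By Gronwall's inequality, $\|\Delta\|_\infty\le C\mu W\le r\le|I|$. Hence on each $I\in\mathcal W$ the curve $\bar y$ stays where the factor $\psi_1$ equals $1$. We have

$$\Delta'=\partial_zf(t,y)\Delta+b(t,\bar y)+O\big(|\Delta|^{\min(s,2)}\big).$$

For $0\le t-t_I\le\tau_0|I|$, we also have $|\Phi(t)^{-1}e(t,\bar y(t))-w_I|\le C(\tau_0+c_0)$, with $C$ independent of $\tau_0$. Variation of constants gives

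$$\big(\Phi(1)^{-1}\Delta(1)\big)_i\ge\mu W\big(2c_2-C(\tau_0+c_0)\big)-C(\mu W)^{\min(s,2)}\ge c_2\mu W.$$

Therefore $|\Delta(1)|\ge cr/D$.

*Information.* Let $E(x)$ be the plane spanned by $(1,f)$ and $(0,e)$. Let $\mathcal O(x)$ be the rotation in $E(x)$ that takes the direction of $(1,f)$ to that of $(1,\bar f)$, and put $\bar M=\mathcal OM\mathcal O^*$. Then $(\bar M,\bar f)\in\mathcal F$, and the eigenvalues are unchanged.

The matrix $\mathcal O^*-I$ has range in $E$ and norm at most $C|b|$. The restriction of $\Lambda$ to $E$ has norm at most $\sqrt2\gamma_e$. Hence

$$|\bar M-M|=\big|(\mathcal O-I)\Lambda\mathcal O^*+\Lambda(\mathcal O^*-I)\big|\le C\gamma_e|b|.$$

By (B4), (14) and (3), the Kullback–Leibler divergence between the two laws of the data is at most

$$Cn\mu^2\sum_{I\in\mathcal W}|I|^{2s+d}\gamma_+(I)^2\le C\mu^2D^2W/r=Cc_0^2r/W\le\tfrac12.$$

By Pinsker's inequality the total variation distance is at most $1/2$. So under one of the two fields any estimator errs by at least $|\Delta(1)|/2$ with probability at least $1/4$. $\square$

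The level $r=2^{-s}\rho_n$ is not feasible. By Lemma 4 and (8), its maximal weak intervals satisfy (14). Lemma 5 now proves Theorem 2. $\square$

### Proof of Theorem 3

**Step 1:** *Upper bound.* By Theorem 1 it suffices to show $\rho_n\le Cr_p(N)$. Since $\mathcal F_\infty(g)\subset\mathcal F_p(g)$ for all $p$, assume $p<\infty$. Fix a level $r$, and let $n_h$ be the number of weak intervals of length $h$.

For each such $I$, the set $Q_I$ contains a cube of side $h/q$ with mean gap less than $\theta_r(h)$. By Jensen's inequality, the integral of $\gamma^{-p}$ over this cube is at least $(h/q)^d\theta_r(h)^{-p}$.

These cubes have bounded overlap and lie in the tube $|z-y(t)|\le Ch$. The flow of $f$ is uniformly bi-Lipschitz. Integrating along its trajectories shows that the integral of $\gamma^{-p}$ over the tube is at most $Ch^mg^{-p}$. Thus

$$n_hh\le C(\theta_r(h)/g)^p=C(Nr)^{-p/2}h^{-sp/p_*}. \tag{15}$$

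By Lemma 4, the level $r$ is feasible if $\Sigma:=\sum_{h\ge r^{1/s}}n_hh^{s+1}<2^{-s-1}r$. By (15), the term of size $h$ is at most $C(Nr)^{-p/2}h^{s(1-p/p_*)}$. There are three cases.

- If $p>p_*$, the smallest size dominates, and $\Sigma\le Cr\,(Nr^{(2s+m)/s})^{-p/2}$.
- If $p=p_*$, then $\Sigma\le C(Nr)^{-s/(s+m)}\log(2/r)$.
- If $p<p_*$, then (15) forces $n_h=0$ unless $h\le Ch_1$, where $h_1=(Nr)^{-1/(s+m+2/p)}$. Hence $\Sigma\le Ch_1^{s+1}$.

In each case $\Sigma<2^{-s-1}r$ for the level $r\in[C'r_p(N),2^sC'r_p(N))$, provided $C'$ and then $N_0$ are large.

**Step 2:** *Set-up for the lower bounds.* Take $f=0$, a constant $e$, and

$$M=\tfrac L2I+C_3g\,\gamma_0V(0),\qquad0\le\gamma_0\le1.$$

Then $\gamma_e=\gamma=C_3g\gamma_0$. The second condition in (14) holds with a constant $D$ if

$$Nr|I|^{s+m}\frac1{|Q_I|}\int_{Q_I}\gamma_0^2\le C. \tag{16}$$

We shall also check that $\int_0^2\gamma_0^{-p}dt\le C$ along all integral curves of $f$ and $\bar f$, when $p<\infty$. Both fields of Lemma 5 then belong to $\mathcal F_p(g)$, for a suitable $C_3$ and $g_0=L/(2C_3)$. They have the same eigenvalues, so revealing these does not help.

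**Step 3:** *Noncritical exponents.* For $p>p_*$, take $\gamma_0=1$, a dyadic $h\asymp N^{-1/(2s+m)}$ and $r=h^s$. Let $\mathcal W$ consist of all dyadic intervals of length $h$.

For $p<p_*$, take a dyadic $h\asymp N^{-1/(2s+d+2/p)}$, $r=h^{s+1}$ and $\mathcal W=\{[0,h)\}$. Put $\gamma_0=h^{1/p}$ for $t\le2h$ and $\gamma_0=1$ otherwise.

In both cases $W=r\asymp r_p(N)$, condition (16) holds, and $\int_0^2\gamma_0^{-p}dt\le4$ along every curve.

**Step 4:** *The critical exponent.* Let $p=p_*$ and $r=r_p(N)$. Consider the dyadic sizes $r^{1/s}\le h\le r^{1/(s+1/2)}$. There are at least $c\log N$ of them. For a constant $B$, put

$$\ell_h=\frac{Br}{h^s\log N},\qquad J_h=[\ell_h,2\ell_h).$$

The $J_h$ are disjoint because $s>1$. For large $N$ they lie in $[0,1)$, and $\ell_h\ge8h$. Define

$$\gamma_0(t,z)=\min\big\{1,\ \ell_h^{1/p}(h/|z|_\infty)^{1/4}\big\}\quad\text{for }t\in J_h,\ |z|_\infty\le3h,$$

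and $\gamma_0=1$ elsewhere.

For each $h$, put into $\mathcal W$ the dyadic intervals of length $h$ with $[t_I,t_I+2h]\subset J_h$. There are at least $\ell_h/(2h)$ of them. So $W\ge\frac12\sum_h\ell_hh^s\ge r$ if $B$ is large.

The mean of $\gamma_0^2$ over such a $Q_I$ is at most $C\ell_h^{2/p}$. Since $2/p=(s+m)/s$,

$$Nrh^{s+m}\ell_h^{2/p}=Nr(Br/\log N)^{(s+m)/s}=B^{(s+m)/s},$$

which gives (16).

Finally, by Lemma 5 an integral curve of $f$ or $\bar f$ stays within $r$ of its initial value $z_0$. Put $w=|z_0|_\infty+r$. The curve can meet $\{|z|_\infty\le3h\}$ only if $w\le5h$. Along the curve, therefore,

$$\int_0^2\gamma_0^{-p}dt\le2+\sum_{h\ge w/5}(w/h)^{p/4}\le C.$$

Lemma 5 completes the proof. $\square$

### Proof of Corollary 1

Put $p=1/\alpha$. The lower bound on $\gamma$ gives $\gamma_-(I)\ge c(|t_I-t_*|+|I|)^\alpha$. A weak interval of length $h$ therefore satisfies $|t_I-t_*|+h\le C\theta_r(h)^p$. This gives (15) with $g=1$, and hence the upper bound.

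The upper bound on $\gamma_e$ gives $\gamma_+(I)\le C(|t_I-t_*|+|I|)^\alpha$. Use the three families $\mathcal W$ of the preceding proof with $N=n$. Replace $[0,h)$ by the dyadic interval of length $h$ that contains $t_*$, and replace $J_h$ by $t_*+J_h$. In the three cases $\gamma_+(I)$ is at most $C$, $Ch^{1/p}$ and $C\ell_h^{1/p}$, respectively. So (14) holds with a constant $D$, and Lemma 5 applies. $\square$

### Proof of Proposition 1

Write $h=h_n$. Multiplying $\hat M_n$ by $3|G|/L$ does not change its eigenvectors. After this scaling, the off-diagonal entry of $\mathbb E\hat M_n(t,hw)$, for $t\in[1/4,3/4]$ and $|w|\le1$, is

$$bh\Big[w+\int K(u)(w-u_2)_+\,du\Big]+O(h^3).$$

The bracket is continuous in $w$ and positive at $w=0$. The difference of the diagonal entries lies between $1-O(h^2)$ and $2$. So for $|w|\le c_3$ the leading eigenvector of the mean has slope at least $c_4h$.

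Cover $[1/4,3/4]\times[-c_3h,c_3h]$ by $O(1/h)$ squares of side $h$. Let $\varepsilon_l$ be the supremum of $|\hat M_n-\mathbb E\hat M_n|$ on the $l$th square. The embedding of $H^2$ in the continuous functions, applied on the rescaled square, gives $\mathbb E\varepsilon_l^2\le C/(nh^2)=O(h^3)$. Hence $\max_l\varepsilon_l\to0$ in probability and $\sum_lh\varepsilon_l=O_P(h^{3/2})$.

Near the mean, the slope is a Lipschitz function of the matrix. An integral curve that crosses the rectangle therefore rises by at least $c_4h/2-O_P(h^{3/2})$. With probability tending to one this exceeds $2ch$, if $c<\min(c_3,c_4/4)$. $\square$

### Proof of Proposition 2

For $|I|\ge q/n$ we have $\gamma_-(I)\ge L\pi/2$. A partition into equal intervals shows that $\rho_n\le C(n\pi^2)^{-s/(2s+m)}$. Theorem 1 gives the upper bound.

For the lower bound take a dyadic $h\asymp(n\pi^2)^{-1/(2s+m)}$. Let $f=0$, and let $\bar f$ be the slope constructed in Lemma 5 from all intervals of length $h$, with $r=h^s$, $D=1$ and a constant $e$. The fibers are $ch^s$ apart, and $\int|\bar f|^2\le Cc_0^2h^{2s+m}$. Use the tensors $\frac L2(I+\mathbf 1_SV(f))$ and $\frac L2(I+\mathbf 1_SV(\bar f))$.

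Let $S$ contain each cell of a cubic grid independently with probability $2\pi$. Keep $n$ fixed and let the mesh tend to zero. With probability tending to one, both pairs belong to $\mathcal S_n(\pi)$ and the $X_j$ lie in distinct cells.

The two mixture laws thus converge in total variation to laws of i.i.d. samples. Given $X_j$, their densities are $(1-2\pi)\varphi_0+2\pi\varphi_v$ and $(1-2\pi)\varphi_0+2\pi\varphi_{\bar v}$. Here, after standardization, $\varphi_v$ is the $N(v,I)$ density, $v$ and $\bar v$ are bounded, and $|v-\bar v|\le C|\bar f(X_j)|$. Their $\chi^2$ divergence is at most

$$8\pi^2\int\frac{(\varphi_v-\varphi_{\bar v})^2}{\varphi_0}=8\pi^2\big(e^{|v|^2}+e^{|\bar v|^2}-2e^{v^*\bar v}\big)\le C\pi^2|\bar f(X_j)|^2.$$

The Kullback–Leibler divergence between the samples is at most $Cc_0^2n\pi^2h^{2s+m}\le1/8$ for small $c_0$. The total variation distance is then at most $1/4$. So any estimator errs by half the separation with probability at least $3/8-o(1)$ under one of the mixtures. This proves the claim. $\square$

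### Proof of Proposition 3

Take a small constant $b>0$, and put $\ell=n^{-2/(4s+d)}$ and $\epsilon=b\ell^s$. Tile the space by cubes of side $\ell$, and give them independent uniform signs $\omega$. In each cube let $\psi$ be a rescaled copy of a fixed smooth bump, supported in the interior and equal to $1$ on the concentric cube of side $\ell/2$. Call this smaller cube the core. Define the slopes

$$f_\pm=\big(\pm b,\ \mp(1+b)\epsilon\omega\psi,\ 0,\dots,0\big).$$

They obey the bounds in (B2). The first coordinates of their fibers are $\pm bt$.

Put $w_\pm=(\pm\epsilon\omega,\epsilon\omega,1,0,\dots,0)\in\mathbb R^d$. On a core, $w_\pm$ is orthogonal to $(1,f_\pm)$, and $g=(1+|f_\pm|^2)\epsilon^2/b$ is a constant that does not depend on the signs. Set

$$M_\pm=\tfrac L2I-\tfrac L8\big[g(I-V(f_\pm))+w_\pm w_\pm^*\big]$$

on the cores, and $M_\pm=\frac L2I$ elsewhere.

These pairs belong to $\mathcal F$, and $\gamma\ge Lg/8$ on the cores. Since $s<d/4$, we have $ng^2\asymp n^{(d-4s)/(d+4s)}\to\infty$. Choose dyadic $h\to0$ with $h/\ell\to\infty$ and $ng^2h^{2s+m}\to\infty$. Then $\delta_n=h^s$ is a feasible level for large $n$.

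The $(1,2)$ entry of the bracket is $\mp\epsilon^2\pm\epsilon^2=0$, and its diagonal does not depend on the signs. Hence on a core $M_\pm=M_0+\omega B_\pm$, with a common $M_0$ and with $|B_\pm|\le C\epsilon$.

Under the hypothesis $\pm$, let the noise be a fixed small nondegenerate Gaussian, plus $\omega_j'B_\mp$ when $X_j$ is in a core. Here the $\omega_j'$ are further independent uniform signs. Condition (B3) holds.

Given the design, different cubes are independent under each mixture. Suppose a core contains $N_0'$ design points. If $N_0'\le1$, the two laws of its observations coincide.

If $N_0'\ge2$, each law is, after standardization, a standard Gaussian shifted by a symmetric random vector $v$ with $|v|^2\le CN_0'\epsilon^2$. Let $\bar v$ be an independent copy of $v$. The Kullback–Leibler divergence from the unshifted Gaussian is at most

$$\log(1+\chi^2)=\log\mathbb E\cosh(v^*\bar v)\le C(N_0')^2\epsilon^4.$$

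In all cases, the squared Hellinger distance between the two laws is at most $CN_0'(N_0'-1)\epsilon^4$. Sum over the cubes and average over the design. The squared Hellinger distance between the mixtures is then at most $Cn^2\ell^d\epsilon^4=Cb^4$.

For small $b$ the total variation distance is at most $1/2$. Any estimator therefore errs by at least $b$ with probability at least $1/4$ for one of the fields. $\square$
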